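# How Tight Can a Diffusion Bound Be? Concave Order-Preserving Maps on Two-Label and Potts Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Felzenszwalb and Svaiter obtained lower bounds on the energy of a Markov random field from the fixed points of two contraction maps. Their maps preserve order and have a unique fixed point, and the resulting bounds are concave in the costs. We determine how tight a bound with these three properties can be when its equations are chosen before the costs are known. We give a contraction of polynomial size whose bound is within a factor $n^{(1/2+o(1))\log_2 n}$ of the minimum for every two-label or Potts energy on $n$ vertices. We then show that this factor is optimal, including the constant $1/2$, among all such bounds built from $2^{n^{o(1)}}$ binary order-preserving operations. The limit holds for attractive Ising energies on the complete graph, which one minimum cut solves exactly. It does not depend on the rate of convergence.

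## 1 Introduction

A classification problem with pairwise relationships is specified by a graph $G=(V,E)$, a finite label set $L$, and non-negative costs $g_i(a)$ and $h_{ij}(a,b)=h_{ji}(b,a)$. The energy of a labeling $x\in L^V$ is
$$F(x)=\sum_{i\in V}g_i(x_i)+\sum_{\{i,j\}\in E}h_{ij}(x_i,x_j),$$
and we write $F^*$ for its minimum.

Felzenszwalb and Svaiter [6] introduced the diffusion map
$$(T\varphi)_i(a)=p\,g_i(a)+\sum_{j:\{i,j\}\in E}\min_{b\in L}\Big[\frac p2h_{ij}(a,b)+q\,w_{ji}\varphi_j(b)\Big],$$
where $p\in(0,1)$, $q=1-p$, and the $w_{ij}$ are transition probabilities of a random walk. They proved that $T$ is a contraction and that its fixed point $\bar\varphi$ satisfies
$$\Phi_T:=\sum_i\min_a\bar\varphi_i(a)\le F^*.$$
They obtained related bounds from a second map $S$, which is value iteration for a Markov decision process, and suggested variants with larger state spaces.

These results do not say how far below $F^*$ the bound may lie. We ask how much can be gained by redesigning the map while keeping the properties on which its analysis rests.

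### 1.1 Basic Definitions and Overview of Results

Let $V=\{1,\dots,n\}$. Unless stated otherwise $G$ is complete, and a missing edge is represented by a zero cost. Logarithms are in base 2.

**Definition 1.1.** A *monotone system* of size $N$ has an input vector $c$ with entries in $[0,1]$ and unknowns $\varphi_1,\dots,\varphi_N$. Each $\varphi_s$ ranges over a compact interval $\Omega_s$ and has one equation $\varphi_s=\Psi_s(\varphi,c)$. The right-hand side takes values in $\Omega_s$. It is either an entry of $c$ or an arbitrary non-decreasing function of at most two unknowns. We require the equations to have exactly one solution $\varphi(c)$ for every $c$. The system *computes* $\Phi(c)=\varphi_o(c)$, where $o$ is a designated index.

The equations may contain cycles, and they need not be local in $G$. We evaluate such systems on the attractive Ising energies
$$F_c(x)=x_1+(1-x_2)+\sum_{i<j}c_{ij}|x_i-x_j|,\qquad x\in\{0,1\}^V,\quad c_{ij}\in[0,1].$$
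If $\kappa(c)$ is the minimum capacity of a cut separating vertices 1 and 2, then $F_c^*=\min(1,\kappa(c))$. We call $c$ a *chain* if it is the indicator of a simple path from 1 to 2. Every chain has $F_c^*=1$.

**Definition 1.2.** A *diffusion bound* of size $N$ is a concave function $\Phi$, computed by a monotone system of size at most $N$, such that $0\le\Phi(c)\le F_c^*$ for all $c$.

The bound $\Phi_T$ is an example whenever $p$ and $w$ do not depend on $c$. Section 2 shows that the definition also covers $S$ and similar maps on any state space.

We prove two results.

- In Section 3 we define a contraction $P$ on beliefs about pairs of vertices. It gives a lower bound $\Phi_P\le F^*$ for every energy. For two-label energies, and for Potts energies with any number of labels,
$$\Phi_P\ \ge\ 2^{-\frac12\log^2n-O(\log n\log\log n)}\,F^*.$$
- In Sections 4 and 5 we show that for every diffusion bound of size $N\ge n$ there is a chain $c$ with
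$$\Phi(c)\ \le\ 2^{-\frac12\log^2n+O\left((\log n)^{3/2}(\log\log N)^{1/2}\right)}\,F_c^*.$$

The best worst-case ratio is therefore $n^{(1/2+o(1))\log n}$ for all sizes from $O(n^3)$ to $2^{n^{o(1)}}$. The second result concerns the value of the bound, and makes no claim about labelings decoded from the beliefs.

Its proof transforms a chain in ways that shrink the minimum cut but hardly decrease a symmetrized version of $\Phi$. Concavity lets us spread one path into $k$ paths of capacity $1/k$. Their middle edges form a matching. A small monotone system cannot separate all such matchings from certain unions of complete bipartite graphs with small vertex covers. Substituting one of these unions gains at most about $\sqrt k$, but alternating substitution with spreading gains almost $k$. The paths that remain are half as long. There is room for about $n/2^d$ paths of length $2^d$, and $\prod_d n/2^d\approx n^{\frac12\log n}$.

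### 1.2 Examples

*The map $T$ can lose an exponential factor.* Let $n\ge32$ and fix any $p$ and $w$ on the complete graph. At most $n^2/8$ edges have $\max(w_{ij},w_{ji})>8/n$. At least $n^2/4$ edges remain, so they contain a path with at least $n/2$ edges [5]. Put unit Ising costs on this path, and unit penalties on opposite labels at its two ends. Then $F^*=1$.

Let $m_i=\min_a\bar\varphi_i(a)$ and $u_i(a)=\bar\varphi_i(a)-q\sum_jw_{ji}m_j\ge0$. We have $\bar\varphi_j(a)-m_j\le u_j(a)$ and $\sum_i\min_au_i(a)=p\Phi_T$. Taking $b=a$ on path edges in the definition of $T$ gives
$$u_i(a)\le p\,g_i(a)+\frac8n\sum_{j\text{ next to }i\text{ on the path}}u_j(a).$$
So $u$ vanishes off the path. On the path, iterating the inequality gives $u_i(a)\le2p(16/n)^d$, where $d$ is the distance from $i$ to the end that penalizes $a$. Hence $\Phi_T\le2n(16/n)^{n/4}$.

*Concavity is needed for our limit.* Let $b(c)$ be the maximum, over paths from 1 to 2, of the smallest capacity on the path. It is computed by $O(n^3)$ operations $\min$ and $\max$, and $b(c)\le F_c^*\le n^2b(c)$. It is not concave.

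### 1.3 Related Work

Attractive two-label energies are minimized exactly by graph cuts [7]. Tree-reweighted message passing is also exact for them [16], but it subtracts messages and does not preserve order. Grim and Felzenszwalb [9] developed the approach of [6] into a contractive form of belief propagation.

Jukna and Seiwert [13] proved lower bounds for approximation by $(\min,+)$ circuits from the monotone complexity of the associated Boolean function. For minimum cut that function is the dual of connectivity, which has small monotone circuits. Bounds from extension complexity [11] do not help either, because minimum cut has a small linear program. Hertrich and Stargalla [12] proved exponential bounds for tropical circuits with scalar multiplication that solve the assignment or directed spanning tree problem exactly. They list approximation as an open direction.

The closest work in technique is on matchings. Cavalar, Göös, Riazanov, Sofronova and Sokolov [3] proved an exponential bound for monotone Boolean circuits using a sunflower lemma for matchings. Rao [19] showed that such circuits need $2^{\Omega(r'/\sqrt r)}$ gates to separate bipartite graphs with a matching of size $r$ from those with none of size $r'$. That result concerns ratios up to about $\sqrt n$. We know of no earlier superpolynomial lower bound on the ratio for minimum cut in the model of Definition 1.2.

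Several of our tools are borrowed. Section 4 adapts Razborov's approximation method [20]; lower bounds for real monotone gates go back to [10, 18]. The random tagging in Lemma 4.1 is from [3], and the choice of a core with a spread link follows [1]. Averaging over sampled permutations is a standard device, used for example in [2]. Repeated halving of a path comes from the depth bound for connectivity of Karchmer and Wigderson [14]; see also [8]. The map $P$ is an averaged form of path consistency [17], and its analysis uses the propagation argument for implicational constraints [4, 15].

## 2 Preliminaries

The Knaster–Tarski theorem [21] states that an order-preserving map $z$ of a complete lattice has a least and a greatest fixed point. The least lies below every $\varphi$ with $z(\varphi)\le\varphi$. The greatest lies above every $\varphi$ with $\varphi\le z(\varphi)$. In a monotone system the two coincide, so for $\varphi\in\prod_s\Omega_s$,
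$$\varphi\le\Psi(\varphi,c)\ \Rightarrow\ \varphi\le\varphi(c),\qquad\qquad\varphi\ge\Psi(\varphi,c)\ \Rightarrow\ \varphi\ge\varphi(c).\tag{1}$$
In particular $\varphi(c)$ is non-decreasing in $c$.

Consider a contraction that is evaluated from the beliefs and $c$ by a fixed sequence of non-decreasing binary operations. Its fixed point is the limit of the iterates from 0, and so is non-decreasing in $c$. Introduce one unknown for each intermediate result, ranging between its values at the fixed points for $c=\mathbf 0$ and $c=\mathbf 1$. This gives a monotone system. If the operations are minima, sums and multiplications by non-negative constants, then all iterates are concave in $c$, and so is the fixed point.

This reasoning applies to $T$, to $S$, to the non-backtracking variant proposed in [6], to the min-sum map of [9], and to the map $P$ below. In each case the weights must not depend on $c$.

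## 3 Algorithm defined by $P$ (Pair Diffusion)

In this section we construct the map that attains the optimal ratio. Let $n\ge3$ and
$$e_{ij}(a,b)=h_{ij}(a,b)+\frac{g_i(a)+g_j(b)}{n-1},$$
so that $F(x)=\sum_{i<j}e_{ij}(x_i,x_j)$. We keep beliefs $\psi_{ij}(a,b)=\psi_{ji}(b,a)$ for $i\ne j$.

**Definition 3.1.**
$$(P\psi)_{ij}(a,b)=\frac12e_{ij}(a,b)+\frac1{4(n-2)}\sum_{k\ne i,j}\min_{z\in L}\big[\psi_{ik}(a,z)+\psi_{kj}(z,b)\big].$$

The map preserves order, and adding a constant to all beliefs adds half that constant to the result. It is therefore a $\frac12$-contraction in the maximum norm. One evaluation takes $O(n^3|L|^3)$ operations. The iterates $\psi^t=P^t0$ increase to the fixed point $\bar\psi$. Define
$$\Phi[\psi]=\sum_i\min_a\ \frac12\sum_{j\ne i}\min_b\psi_{ij}(a,b),\qquad\Phi_P=\Phi[\bar\psi].$$

**Proposition 3.2.** *For every energy and every $t$, $\ 0\le\Phi[\psi^t]\le\Phi_P\le F^*$.*

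*Proof.* The first two inequalities follow from $0\le\psi^t\le\bar\psi$. Fix $x$ and let $H=\sum_{i<j}\bar\psi_{ij}(x_i,x_j)$. Take $z=x_k$ in each minimum and sum the fixed point equations over $i<j$. Every pair occurs $2(n-2)$ times on the right, so $H\le\frac12F(x)+\frac12H$. Thus $\Phi_P\le H\le F(x)$. ∎

### 3.1 Bounding the Gap

Call an energy *implicational* if, for all $i\ne j$ and all $a$, the function $h_{ij}(a,\cdot)$ attains its maximum at all labels with at most one exception. This always holds when $|L|=2$. It also holds for Potts costs, which equal $c_{ij}\ge0$ when $a\ne b$ and zero otherwise.

Fix $\delta>0$. We say $(i,a)$ *forces* $(j,b)$ if $h_{ij}(a,b')\ge\delta$ for all $b'\ne b$. We first estimate how much of this cost survives along a path. Let $n\ge16$ and
$$\mu=\lceil\log n\rceil,\qquad\alpha=\tfrac12\,2^{(\mu+1)(\mu+2)/2}(16n\mu)^{-(\mu+2)}.$$

**Lemma 3.3.** *Suppose the vertices $v$ of a simple path from $i$ to $j\ne i$ carry labels $x_v$, and each labeled vertex forces the next. Then $\psi^{\mu+3}_{ij}(x_i,b)\ge\alpha\delta$ for all $b\ne x_j$.*

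*Proof.* Let $n_0=1$ and $n_{d+1}=2n_d-\lfloor n_d/\mu\rfloor$. For $d\le\mu+2$ we have $n_d\ge2^d(1-\frac d{2\mu})\ge2^d/4$, so $n_{\mu+2}\ge n$. Let $\alpha_0=\frac12$ and $\alpha_{d+1}=\alpha_d2^d/(16n\mu)$. Then $\alpha_0\ge\dots\ge\alpha_{\mu+2}=\alpha$.

We show by induction that $\psi^{d+1}_{ij}(x_i,b)\ge\alpha_d\delta$ for paths of length at most $n_d$. The case $d=0$ follows from $\psi^1=e/2$.

For the step it suffices to consider a length $\ell$ with $n_d<\ell\le n_{d+1}$. There are $2n_d-\ell+1\ge n_d/\mu\ge2^d/(4\mu)$ interior vertices $k$ that split the path into two parts of length at most $n_d$. For each of them and each $z$,
$$\psi^{d+1}_{ik}(x_i,z)+\psi^{d+1}_{kj}(z,b)\ge\alpha_d\delta.$$
Here we use the first part if $z\ne x_k$ and the second if $z=x_k$. Summing over these $k$ in Definition 3.1 gives $\psi_{ij}^{d+2}(x_i,b)\ge\alpha_{d+1}\delta$. ∎

**Theorem 3.4.** *For every implicational energy on $n\ge16$ vertices,*
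$$\Phi_P\ \ge\ \Phi[\psi^{\mu+4}]\ \ge\ \frac{\alpha}{8n^3}F^*\ \ge\ 2^{-\frac12\log^2n-O(\log n\log\log n)}F^*.$$

*Proof.* Assume $F^*>0$ and let $\delta=F^*/n^2$. Call a term $g_i(x_i)$ or $h_{ij}(x_i,x_j)$ *large* if it is at least $\delta$. Every labeling has a large term.

Given a vertex $u$ and a label $a$, start with $U=\{u\}$ and $x_u=a$. While some $(i,x_i)$ with $i\in U$ forces some $(j,b)$ with $j\notin U$, add $j$ to $U$ with $x_j=b$. The energy is implicational, so at the end $h_{ij}(x_i,b)<\delta$ for all $i\in U$, $j\notin U$ and $b\in L$. Call $(u,a)$ *safe* if no term inside $U$ is large.

Suppose every vertex had a safe label. Start from any labeling and overwrite it with the corresponding partial labelings, one after another. Each step removes all large terms that involve its set $U$ and changes no other term. The final labeling would have no large term, which is impossible. So some vertex $u$ has no safe label.

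Fix this $u$ and any $a$, and write $\psi=\psi^{\mu+4}$. We claim that some $j\ne u$ has $\min_b\psi_{uj}(a,b)\ge\alpha\delta/(4n)$. If $g_u(a)$ is large then $\psi_{uj}(a,b)\ge\delta/(2n)$ for all $j$ and $b$. Otherwise, by Lemma 3.3, it is enough to bound $\psi_{uj}(a,x_j)$ for one $j\in U\setminus\{u\}$. There are two cases.

- If $g_j(x_j)$ or $h_{uj}(a,x_j)$ is large, then $\psi_{uj}(a,x_j)\ge\delta/(2n)$.
- If $h_{ij}(x_i,x_j)$ is large with $i,j\in U\setminus\{u\}$, then $\psi^{\mu+3}_{ui}(a,z)+\psi^{\mu+3}_{ij}(z,x_j)\ge\alpha\delta$ for every $z$. The term $k=i$ in Definition 3.1 gives $\psi_{uj}(a,x_j)\ge\alpha\delta/(4n)$.

This proves the claim. Vertex $u$ therefore contributes at least $\alpha\delta/(8n)$ to $\Phi[\psi]$. ∎

## 4 Systems with a Unique Fixed Point (Matchings)

In this section we show that a small monotone system cannot separate perfect matchings from a particular family of graphs. Concavity is not used here.

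Fix positive integers $m,\tau,k$ with
$$\Lambda=(8m)^7,\qquad\tau\ge2\Lambda,\qquad\tau^2\mid k,$$
and let $\nu=\Lambda k/\tau^2$. Let $I$ and $J$ be sets of $k$ *left ports* and $k$ *right ports*. We identify a subset of $I\times J$ with its indicator vector.

A *coloring* $\chi$ gives each port one of $\nu+2$ colors. These are $\mathsf l$, $\mathsf r$, and $\nu$ *middle* colors. Let $Y(\chi)\subseteq I\times J$ be the set of pairs of equal color. A coloring is *thin* if each color other than $\mathsf l$ appears on at most $\tau$ left ports, and each color other than $\mathsf r$ appears on at most $\tau$ right ports.

In a *random coloring* the ports are independent. A left port takes each color other than $\mathsf l$ with probability $\varepsilon=\tau/(2k)$, and otherwise takes $\mathsf l$. Right ports behave in the same way with $\mathsf r$. Since $(\nu+2)\varepsilon\le1$, every color has probability at least $\varepsilon$ at every port.

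### 4.1 Flowers

Let $\mathcal M$ be the set of matchings in $I\times J$ with at most $2m$ edges. A *flower with core $K$* is a non-empty family $\mathcal F\subseteq\mathcal M$ of proper supersets of $K$ such that
$$\Pr_\chi\big[\text{no }M\in\mathcal F\text{ has }M\setminus K\subseteq Y(\chi)\big]\le2^{-9m^2}.$$

**Lemma 4.1.** *For $1\le u\le2m$, every family of more than $(k/12)^u$ matchings with $u$ edges contains a flower.*

*Proof.* We first choose the core. Give each port an independent uniform *tag* in $\{1,\dots,u\}$. Keep a matching if the two ends of each edge have the same tag and different edges have different tags. This has probability $u!/u^{2u}\ge(eu)^{-u}\ge(6m)^{-u}$. Fix tags for which the kept family $\mathcal G$ has more than $Q^u$ members, where $Q=k/(72m)$. A member $M$ of $\mathcal G$ is determined by its set of ports $V(M)$. Put
$$t=\sqrt{Q/\nu},\qquad\beta=\frac1{\sqrt{Q\nu}}=\varepsilon\sqrt{\frac{288m}\Lambda}\le\frac\varepsilon{72m^3}.$$

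For a set of ports $D$ let $\mathcal G_D=\{M\in\mathcal G:D\subseteq V(M)\}$. When this is non-empty define $\omega(D)=t^{-u_1}Q^{-u_2}$, where $u_1$ and $u_2$ count the tags that occur once and twice in $D$. Choose $C$ maximizing $|\mathcal G_C|/\omega(C)$. The ratio exceeds $Q^u$ at the empty set and equals $Q^u$ at each $V(M)$, so $|C|<2u$.

Let $K$ consist of the pairs of ports in $C$ with equal tags. Every member of $\mathcal G_C$ properly contains $K$. We show that $\mathcal G_C$ is a flower with core $K$.

Define a random set $\Pi$ of (port, color) pairs, which we call a *pattern*. Pick $M\in\mathcal G_C$ uniformly and treat each edge of $M\setminus K$ as follows.

- If one end is in $C$, prescribe the color of that end to the other end.
- If neither end is in $C$, prescribe to both ends the same independent uniform middle color.

Here, and for the rest of the proof, we condition on the colors that $\chi$ gives to $C$. A pattern has $v=2u-|C|\le4m$ pairs and mentions each port at most once. If $\chi$ agrees with the pattern then $M\setminus K\subseteq Y(\chi)$.

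We claim that for every set $\Delta$ of pairs,
$$\Pr[\Delta\subseteq\Pi]\le\beta^{|\Delta|}.\tag{2}$$
Assume the probability is positive and let $D$ be the set of ports in $\Delta$. The choice of $C$ gives $\Pr[D\subseteq V(M)]\le\omega(C\cup D)/\omega(C)$. In addition, each tag that occurs in $D$ but not in $C$ must receive one specified middle color. The resulting bound is a product over the tags in $D$. A tag that also occurs in $C$ contributes $t/Q=\beta$. Any other tag contributes $1/(t\nu)=\beta$ if it occurs once, and $1/(Q\nu)=\beta^2$ if it occurs twice. This proves (2).

Let $W$ contain each (port, color) pair independently with probability $\rho=4m\beta$, and let $Z=\rho^{-v}\Pr_\Pi[\Pi\subseteq W]$. Then $\mathbb EZ=1$. With $\Pi'$ an independent copy of $\Pi$, inequality (2) gives
$$\mathbb EZ^2=\mathbb E\,\rho^{-|\Pi\cap\Pi'|}\le\mathbb E_\Pi\sum_{\Delta\subseteq\Pi}(\beta/\rho)^{|\Delta|}\le\Big(1+\frac1{4m}\Big)^{4m}\le e.$$
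By Cauchy–Schwarz, $W$ contains a possible pattern with probability at least $1/e$. Take the union of $18m^2$ independent copies of $W$. It contains each pair independently with probability at most $72m^3\beta\le\varepsilon$. It contains no pattern with probability at most $(1-1/e)^{18m^2}\le2^{-9m^2}$.

This union gives each port outside $C$ a random set of colors. Replace these sets, one port at a time, by the single color that $\chi$ gives the port. With the other ports fixed, the event that some pattern is present either is certain or says that the port has a color from some set $\Gamma$. In the second case its probability is at most $|\Gamma|\varepsilon$ before the replacement and at least $|\Gamma|\varepsilon$ after it. So the failure probability never increases. ∎

### 4.2 Comparing Fixed Points

The usual gate-by-gate approximation is not available when the equations have cycles. We define all the approximations together, as a fixed point, and then apply (1).

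**Proposition 4.2.** *Let $\Phi$ be computed by a monotone system of size $N$ with inputs indexed by $I\times J$, and suppose $m\ge\log(Nk)$. There are a perfect matching $X$ and a thin coloring $\chi$ with $\Phi(X)\le\Phi(Y(\chi))$.*

*Proof.* Consider arrays of numbers $\theta_s(K)\in\Omega_s$, for $1\le s\le N$ and $K\in\mathcal M$. For $z\subseteq I\times J$ let
$$\tilde\theta_s(z)=\max\{\theta_s(K):K\in\mathcal M,\ K\subseteq z,\ |K|\le m\}.$$
We impose the equations
$$\theta_s(K)=\max\Big\{\Psi_s\big(\tilde\theta(K),K\big),\ \max_{\mathcal F}\min_{M\in\mathcal F}\theta_s(M)\Big\},\tag{3}$$
where $\mathcal F$ ranges over the flowers with core $K$, if there are any. The right-hand side preserves order and lies in $\Omega_s$, so a solution exists by the Knaster–Tarski theorem. Fix one. We find $X$ and $\chi$ with
$$\Phi(X)\le\theta_o(\emptyset)\le\Phi(Y(\chi)).$$

*The coloring.* For each pair $(s,K)$ for which a flower attains the maximum in (3), select one such flower. There are at most $N(k^2+1)^{2m}\le2^{7m^2}$ pairs. So with probability at least $3/4$, every selected flower has a member $M$ with $M\setminus K\subseteq Y(\chi)$.

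Each color count in the definition of thinness is binomial with mean $\tau/2$. By the Chernoff bound, $\chi$ fails to be thin with probability at most $2(\nu+1)e^{-\tau/6}\le2^{m+1}e^{-\tau/6}\le1/4$. Fix a thin $\chi$ that serves every selected flower, and let $Y=Y(\chi)$.

We claim $\theta_s(K)\le\Psi_s(\tilde\theta(Y),Y)$ for all $K\in\mathcal M$ with $K\subseteq Y$. We use downward induction on $|K|$. If the first term attains the maximum in (3), the claim follows from monotonicity. Otherwise the selected flower has a member $M\subseteq Y$, and this member satisfies $|M|>|K|$ and $\theta_s(K)\le\theta_s(M)$.

The claim gives $\tilde\theta(Y)\le\Psi(\tilde\theta(Y),Y)$. By (1), $\theta_o(\emptyset)\le\tilde\theta_o(Y)\le\Phi(Y)$.

*The matching.* Call a non-empty $M\in\mathcal M$ *critical for $s$* if $\theta_s(M)>\theta_s(K)$ for all $K\subsetneq M$. By (3), the matchings critical for $s$ contain no flower. Lemma 4.1 shows that at most $(k/12)^u$ of them have $u$ edges.

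A uniform perfect matching contains a given matching of size $u$ with probability $(k-u)!/k!\le(e/k)^u$. Moreover $e/12<1/4$ and
$$\sum_{u\ge1}4^{-u}+N\sum_{u>m}4^{-u}\le\frac23.$$
So there is a perfect matching $X$ that contains no matching critical for $o$, and no matching with more than $m$ edges that is critical for any $s$.

Let $M\in\mathcal M$ with $M\subseteq X$. A minimal $K\subseteq M$ with $\theta_s(K)\ge\theta_s(M)$ is empty or critical for $s$. It follows that
$$\theta_s(M)\le\tilde\theta_s(X),\qquad\tilde\theta_o(X)=\theta_o(\emptyset).$$

Now fix $s$. If $\Psi_s$ depends on the unknowns $s'$ and $s''$, let $M\subseteq X$ be the union of two matchings attaining $\tilde\theta_{s'}(X)$ and $\tilde\theta_{s''}(X)$. If $\Psi_s$ is the input indexed by an edge $e$, let $M=X\cap\{e\}$. In both cases $M\in\mathcal M$ and
$$\Psi_s(\tilde\theta(X),X)=\Psi_s(\tilde\theta(M),M)\le\theta_s(M)\le\tilde\theta_s(X).$$
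By (1), $\Phi(X)\le\tilde\theta_o(X)=\theta_o(\emptyset)$. ∎

## 5 Concave Bounds (Networks)

In this section we prove the main result. Let $\Phi$ be a diffusion bound of size $N\ge n\ge4$. Define
$$\bar\Phi(c)=\mathbb E_\pi\Phi(\pi c),$$
where $\pi$ is a uniform permutation of $V$ fixing 1 and 2. The function $\bar\Phi$ is concave, non-decreasing, invariant under these permutations, and at most $F_c^*$. Set
$$\lambda=\log n,\qquad\eta=2^{-\lambda^2},\qquad R=\lceil n^2/\eta^2\rceil,\qquad m=\lceil\log(nR(N+1))\rceil.$$
As before $\Lambda=(8m)^7$. The integer $\tau\ge2\Lambda$ will be chosen at the end.

We work with capacity vectors of a special form. Let $\ell_d=2^{d+1}-1$.

**Definition 5.1.** A *network of level $d$* consists of disjoint vertex sets $A\ni1$ and $B\ni2$ and a collection of *bundles*. A bundle has a capacity $a\in[0,1]$, some *left arms* and some *right arms*. An arm is a path $v_1,\dots,v_{\ell_d}$, and its last vertex is its *tip*. All arms are disjoint from each other and from $A\cup B$. The edge capacities are as follows.

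- Edges inside $A$ and edges inside $B$ have capacity 1.
- The path edges of an arm have the capacity $a$ of its bundle. So do all edges from $v_1$ to $A$ for a left arm, and from $v_1$ to $B$ for a right arm.
- Edges between a left tip and a right tip of the same bundle have capacity 1.
- All other edges have capacity 0.

A $b\times b$ bundle has $b$ arms on each side. The *width* of a bundle is the number of arms on its smaller side, which may be zero. Its *flow* is its width times its capacity. The width and flow of a network are the sums over its bundles. A vertex outside $A$, $B$ and the arms is *unused*.

When $d\ge1$, deleting one path edge from each arm on the smaller side of each bundle separates $A$ from $B$. Hence
$$\bar\Phi(\text{network})\le\text{its flow}.\tag{4}$$

### 5.1 Operations on Networks

The first operation uses concavity.

**Lemma 5.2.** *(Spreading) Take at most $k$ bundles in a network of level $d$, each with at most $b$ arms on each side. Let $\sigma$ be the sum of their capacities. Given $2kb\ell_d$ unused vertices, we can replace them by $k$ bundles of shape $b\times b$ and capacity $\sigma/k$ without decreasing $\bar\Phi$.*

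*Proof.* Add arms until each bundle is $b\times b$. Then add $b\times b$ bundles of capacity zero until there are $k$. No edge capacity decreases. The $k$ cyclic shifts of the capacities among these bundles are related by vertex permutations, so they have the same value of $\bar\Phi$. Their average is the required network, and $\bar\Phi$ is concave. ∎

The second operation uses the size of the system.

**Lemma 5.3.** *(Merging) Take $k$ bundles of shape $b\times b$ and capacity $a$ in a network, where $b\ge1$ and $\tau^2\mid k$. Their arms can be regrouped into $2+\Lambda k/\tau^2$ bundles of capacity $a$ so that $\bar\Phi$ decreases by at most $2\eta$. Two of the new bundles have width at most $\tau b$. The others have at most $\tau b$ arms on each side.*

*Proof.* Regard the $b$ left tips of each bundle as one left port, and its $b$ right tips as one right port. For $z\in[0,1]^{I\times J}$, obtain $c(z)$ from the network by giving capacity $z_{ij}$ to all edges between left port $i$ and right port $j$. If $z$ is a perfect matching then $c(z)$ is a permuted copy of the original network.

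Sample independent uniform permutations $\pi_1,\dots,\pi_R$ fixing 1 and 2, and let
$$\Phi'(z)=\frac1R\sum_{t=1}^R\Phi(\pi_tc(z)).$$
We have $0\le\Phi\le1$, so Hoeffding's inequality gives $|\Phi'(z)-\bar\Phi(c(z))|\le\eta$ except with probability $2e^{-2n^2}$. There are at most $2^{n^2}$ sets $z\subseteq I\times J$. We can therefore fix permutations that work for all of them.

Each entry of $\pi_tc(z)$ is a constant or an entry of $z$. So $\Phi'$ is computed by a monotone system of size at most $R(N+1)$. Proposition 4.2 gives a perfect matching $X$ and a thin coloring $\chi$ with
$$\bar\Phi(c(X))\le\bar\Phi(c(Y(\chi)))+2\eta.$$
The vector $c(Y(\chi))$ is a network with one new bundle for each color. Thinness gives the stated sizes. ∎

The third operation uses only monotonicity.

**Lemma 5.4.** *(Halving) A network of level $d\ge1$, width $w$ and flow $f$ can be replaced, without decreasing $\bar\Phi$ or using new vertices, by a network of level $d-1$ and flow $f$ consisting of $w$ bundles of shape $1\times1$.*

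*Proof.* Choose a smaller side in each bundle. If it is the left side, move the left tips and all vertices of the right arms into $B$. If it is the right side, move the right tips and all vertices of the left arms into $A$.

Each arm on a chosen side retains $\ell_d-1=2\ell_{d-1}$ vertices, forming a path from the new $A$ to the new $B$. Make its two halves the arms of a $1\times1$ bundle with the same capacity. Every edge of positive capacity that does not touch these paths now lies inside $A$ or inside $B$. No edge capacity decreases. ∎

### 5.2 Bounding the Value on a Chain

We first combine the three operations to go down one level.

**Proposition 5.5.** *Let $d\ge1$ and $r\ge2$. Consider a network of level $d$ and flow $f$ that consists of at most $\tau^r$ bundles of shape $1\times1$. Using at most $2r\tau^r\ell_d$ unused vertices, it can be replaced by a network of level $d-1$ that consists of at most $\tau^r$ such bundles and has flow at most $\tau(\Lambda/\tau)^rf$. The value of $\bar\Phi$ decreases by at most $2r\eta$.*

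*Proof.* Spread the bundles into exactly $\tau^r$ bundles of shape $1\times1$ and capacity $a=f/\tau^r$, and call them *active*. We perform steps $i=0,\dots,r-2$. At the start of step $i$ there are $\tau^{r-i}$ active bundles, of shape $\tau^i\times\tau^i$ and capacity $a(\Lambda/\tau)^i$.

In step $i$ we merge the active bundles and set aside the two exceptional bundles of Lemma 5.3. This leaves $\Lambda\tau^{r-i-2}$ bundles with at most $\tau^{i+1}$ arms on each side.

- If $i<r-2$ we spread them into $\tau^{r-i-1}$ active bundles of shape $\tau^{i+1}\times\tau^{i+1}$. This multiplies the capacity by $\Lambda/\tau$, as required.
- If $i=r-2$ there are $\Lambda$ of them, and we set them aside as well.

A bundle set aside in step $i$ has width at most $\tau^{i+1}$ and flow at most $a\tau\Lambda^i$. The final width is at most
$$2\sum_{i=0}^{r-2}\tau^{i+1}+\Lambda\tau^{r-1}\le(4+\Lambda)\tau^{r-1}\le\tau^r.$$
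In the same way, the final flow is at most $a\tau(4+\Lambda)\Lambda^{r-2}\le a\tau\Lambda^r$. Now apply Lemma 5.4. We merged $r-1$ times and spread $r-1$ times, and each spreading took at most $2\tau^r\ell_d$ vertices. ∎

Iterating this proposition gives the main result.

**Theorem 5.6.** *There is an absolute constant $C_0$ such that, for every diffusion bound $\Phi$ of size $N\ge n\ge4$, some chain $c$ satisfies*
$$\Phi(c)\le2^{-\frac12\log^2n+C_0(\log n)^{3/2}(\log\log N)^{1/2}}.$$

*Proof.* Let $\xi=\sqrt{\lambda\log\Lambda}$. Since $m=O(\log^2N)$, we have $\log\Lambda=O(\log\log N)$. It therefore suffices to prove the bound $2^{-\lambda^2/2+O(\lambda\xi)}$. If $\xi>\lambda/20$ this follows from $\Phi\le1$.

Assume $\xi\le\lambda/20$. Then $\log\Lambda=\xi^2/\lambda\le\xi/20$, so $\tau=\lceil2^\xi\rceil$ satisfies $\tau\ge2\Lambda$. Note also that $8\lambda^2\le\Lambda$. Define
$$r_d=\Big\lfloor\log_\tau\frac n{8\lambda^22^d}\Big\rfloor,$$
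and let $D$ be the largest $d$ with $r_d\ge2$. The sequence $r_d$ is non-increasing, and $2\le\lambda-3\xi\le D\le\lambda$.

Start with $A=\{1\}$, $B=\{2\}$ and one $1\times1$ bundle of level $D$ and capacity 1. This network is a chain $c_0$ on $2^{D+2}\le n/2$ vertices, and its flow is 1. Apply Proposition 5.5 with $r=r_d$ for $d=D,D-1,\dots,2$. The condition on the number of bundles persists because $r_{d-1}\ge r_d$. Each of the at most $\lambda$ rounds takes at most $2r_d\tau^{r_d}\ell_d\le n/(2\lambda)$ vertices, so there are enough unused vertices.

We have $r_d\log\Lambda\le(\lambda/\xi)\log\Lambda=\xi$. The logarithm of the factor $\tau(\Lambda/\tau)^{r_d}$ in round $d$ is therefore at most
$$-(\lambda-d)+\log(8\lambda^2)+2\log\tau+\xi\ \le\ -(\lambda-d)+4\xi.$$
The sum of these bounds over $2\le d\le D$ is $-\lambda^2/2+O(\lambda\xi)$. Applying (4) to the final network gives
$$\bar\Phi(c_0)\le2^{-\lambda^2/2+O(\lambda\xi)}+2\lambda^2\eta\le2^{-\lambda^2/2+O(\lambda\xi)}.$$
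Some permuted copy $c$ of $c_0$ has $\Phi(c)\le\bar\Phi(c_0)$. ∎

Together with Theorem 3.4 this determines the optimal ratio, both for diffusion bounds and for dynamic programs that approximate a minimum cut.

**Corollary 5.7.**

1. *A diffusion bound of size $2^{n^{o(1)}}$ with $\Phi(c)\ge F_c^*/\rho$ for all $c$ has $\rho\ge n^{(1/2-o(1))\log n}$. Size $O(n^3)$ suffices for $\rho=n^{(1/2+o(1))\log n}$.*
2. *A circuit with $2^{n^{o(1)}}$ binary minima, sums and positive scalar multiplications, whose output lies between $\kappa(c)/\rho$ and $\kappa(c)$ for all $c\ge0$, has $\rho\ge n^{(1/2-o(1))\log n}$. Size $O(n^3\log n)$ suffices for $\rho=n^{(1/2+o(1))\log n}$.*

*Proof.* The first statement follows from Theorems 5.6 and 3.4. For the lower bound in the second, apply Theorem 5.6 to the minimum of 1 and the output. For the construction, multiply the two local costs of $F_c$ by $\sum_{i<j}c_{ij}$. The minimum energy becomes $\kappa(c)$, and $\Phi[\psi^{\mu+4}]$ is the required circuit. ∎

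So far the pairwise costs have been the input. A quasi-polynomial gap remains on a grid even when the map is designed with full knowledge of the pairwise costs.

**Corollary 5.8.** *On the $n\times n$ grid with four labels there is a family of energies $F'_c$ with fixed pairwise costs, in which each local cost is a constant or an entry of $c$, such that $\min F'_c=F_c^*$. Hence any concave, non-negative lower bound on $\min F'_c$ computed by a monotone system of size $2^{n^{o(1)}}$ loses a factor $n^{(1/2-o(1))\log n}$ for some $c$.*

*Proof.* Use labels $(a,b)\in\{0,1\}^2$. An edge within a row costs 1 if the first bits differ, and an edge within a column costs 1 if the second bits differ. Pixel $(i,j)$ has local cost $c_{ij}|a-b|$ if $i<j$, cost $|a-b|$ if $i=j$, and cost zero if $i>j$. Add the cost $a$ at pixel $(1,1)$ and the cost $1-a$ at pixel $(2,2)$.

For $x\in\{0,1\}^n$, the labeling $(i,j)\mapsto(x_i,x_j)$ has energy $F_c(x)$. Every other labeling has energy at least $1\ge F_c^*$. So the minima agree, and Theorem 5.6 applies. ∎

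## 6 Conclusion and Future Work

On the complete graph with weights chosen in advance, the bound defined by $T$ can lose a factor $n^{\Omega(n)}$. Diffusing beliefs about pairs reduces the worst case for two-label and Potts energies to $n^{(1/2+o(1))\log n}$. At size $2^{n^{o(1)}}$, an improvement in this exponent must give up order preservation, uniqueness of the fixed point, concavity, or the independence of the equations from the input. Our results leave the following questions open.

1. *Weights that depend on the data.* The stereo experiment in [6] computes its weights from the image. Corollary 5.8 allows dependence on the pairwise costs but not on the local costs. It would be useful to know how much a simple rule of this kind can gain.

2. *Larger systems.* For size $2^{n^\sigma}$, Theorem 5.6 gives the ratio $n^{(1/2-O(\sqrt\sigma))\log n}$, which is informative only for small $\sigma$. We do not know whether the ratio remains $n^{\Omega(\log n)}$ for every $\sigma<1$.
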